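# Sharp Weight and Relaxation Conditions in a General Iterative Algorithm for Equilibrium Systems and Infinitely Many Strict Pseudo-contractions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the algorithm of Duan and Zhao for a finite or countable system of monotone equilibrium problems and a sequence of strict pseudo-contractions with a common solution in a real Hilbert space. We drop the assumption that each mapping is first relaxed to a nonexpansive one. The viscosity coefficients tend to zero with divergent sum, and the resolvent parameters stay away from zero. For prescribed pseudo-contraction constants and step-independent weights, relaxations and Mann parameter, the algorithm converges strongly for all data if and only if an explicit infinite tridiagonal form is nonnegative. Sufficiency extends to step-dependent parameters under local bounds. For weights with summable partial products, we also give a convergent relaxation rule that uses none of the constants, and find its exact range among power schedules.

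**Key–Words:** Strict pseudo-contraction; System of equilibrium problems; $W$-mapping; Jacobi matrix; Strong convergence.

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $M\in\mathbb N\cup\{\infty\}$, with $1/\infty=0$. Given $M$ bifunctions $F_k:C\times C\to\mathbb R$, the system of equilibrium problems of Combettes and Hirstoaga [1] asks for $x\in C$ with

$$F_k(x,y)\ge0\quad\text{for all }y\in C\text{ and all }k.\tag{1}$$

We write $EP(F_k)$ for the solution set of the $k$-th problem.

For $\kappa\in[0,1)$, a $\kappa$-strict pseudo-contraction [2] is a mapping $S:C\to C$ satisfying

$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2\qquad(x,y\in C).$$

Its fixed point set is $F(S)$. For a sequence of $\kappa_i$-strict pseudo-contractions $S_i$, we look for a point of

$$\Omega=\bigcap_iF(S_i)\cap\bigcap_kEP(F_k).$$

Choose weights $t_i\in(0,1)$ and relaxations $\theta_i\in[0,1)$, and put $S_i'=\theta_iI+(1-\theta_i)S_i$. The $W$-mapping [3] is $W_n=U_{n,1}$, where

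$$U_{n,n+1}=I,\qquad U_{n,i}=t_iS_i'U_{n,i+1}+(1-t_i)I\quad(i=n,\dots,1).\tag{2}$$

Let $T_r^F$ be the resolvent of $F$ (see Lemma 2). Put $M_n=M$ if $M<\infty$, and $M_n=n$ otherwise. We consider the algorithm

$$\begin{cases}u_n=T^{F_{M_n}}_{r_{M_n,n}}\cdots T^{F_1}_{r_{1,n}}x_n,\\ y_n=\beta_nx_n+(1-\beta_n)W_nu_n,\\ x_{n+1}=\alpha_n\gamma f(x_n)+(I-\mu\alpha_nA)y_n,\end{cases}\tag{3}$$

where $A:H\to H$ is $L$-Lipschitzian and $\eta$-strongly monotone, $f:H\to H$ is $\rho$-Lipschitzian, and

(C1) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(C2) $r_{k,n}>0$ and $\liminf_nr_{k,n}>0$ for each $k$.

The last line of (3) comes from Yamada [4], Marino and Xu [5] and Tian [6]. Building on He, Liu and Cho [7] and Wang [8], Duan and Zhao obtained the following result.

**Theorem 1** [9] *Let $M<\infty$, let the $F_k$ satisfy (A1)–(A4) below, and let $\Omega\ne\emptyset$. Suppose that $\theta_i\ge\kappa_i$ and $t_i\le b<1$ for all $i$, and that $0<\rho<1$, $0<\mu<2\eta/L^2$ and $0<\gamma\rho<\mu(\eta-\mu L^2/2)$. Assume (C1), (C2), $r_{k,n+1}-r_{k,n}\to0$ and $0\le\beta_n\le\bar\beta<1$. Then $x_n$ converges strongly to the point $x^*\in\Omega$ satisfying*

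$$\langle(\gamma f-\mu A)x^*,q-x^*\rangle\le0\qquad(q\in\Omega).\tag{4}$$

Recently, for a related scheme with nonexpansive mappings, Sulaver [10] allowed arbitrary fixed weights in $(0,1)$, step-dependent weights under local bounds, and oscillating resolvent parameters. For one equilibrium problem and one mapping, Sulaver [11] found the sharp scale $\alpha_n=o(r_n^2)$ for vanishing resolvent parameters.

In [7–10] every factor of the $W$-mapping is nonexpansive, which is the purpose of the hypothesis $\theta_i\ge\kappa_i$. For finite compositions this can be relaxed. Bartz, Dao and Phan [12], Giselsson and Moursi [13] and Cegielski [14] give conditions under which a composition of strict pseudo-contractions is again one, and optimality of the two-factor constant is proved in [14, 15]. These rules do not determine when (3) converges, since its depth is unbounded and the averagedness they provide is lost at the boundary of the parameter range.

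In this paper we remove the hypothesis $\theta_i\ge\kappa_i$ in two ways, assuming (A1)–(A4), (C1), (C2), $\Omega\ne\emptyset$ and $\gamma\rho<\mu\eta$.

First, Theorem 6 determines all step-independent $t_i,\theta_i,\beta$ for which (3) converges for all data with given constants $\kappa_i$. The boundary of this range and the case $M=\infty$ are included. For example, if $\kappa_i=\kappa$, $t_i=t$, $\beta\in[0,1)$ and the mappings are not relaxed at all, the condition is

$$t\le\Big(\frac{1-\kappa}{1+\kappa}\Big)^2.$$

Second, if $\sum_it_1\cdots t_i<\infty$ and $0\le\beta_n\le\bar\beta<1$, Theorem 10 gives a relaxation rule that works without knowledge of any $\kappa_i$ and without extra evaluations.

Several ideas are borrowed. Matrix positivity as a test of contractivity is classical for Runge–Kutta methods; see Dahlquist and Jeltsch [16]. Lemma 5 is a form of the correspondence between nonnegative Jacobi forms and chain sequences [17]. Complex multipliers are used as extremal examples in [15], and weighted descent estimates for nonexpansive $W$-mappings appear in [10]. Vanishing steps coupled with regularization go back to Bruck [18], and normalized steps are standard in subgradient methods [19].

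## 2 Preliminaries

Weak and strong convergence are written $\rightharpoonup$ and $\to$. Every bifunction is assumed to satisfy, for $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2** *(i) [2, 20] If $S$ is a strict pseudo-contraction, then $F(S)$ is closed and convex. If $z_n\in C$, $z_n\rightharpoonup z$ and $z_n-Sz_n\to0$, then $z\in F(S)$.*

*(ii) [1] For $r>0$ and $x\in H$ there is a unique $z=T_r^Fx\in C$ such that $F(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r^F$ is firmly nonexpansive, with fixed point set $EP(F)$.*

*(iii) If $z_n=T^F_{r_n}x_n\rightharpoonup z$ and $(x_n-z_n)/r_n\to0$, then $z\in EP(F)$.*

Part (iii) follows from the others: $z_n=T_1^F(z_n+(x_n-z_n)/r_n)$, so $z_n-T_1^Fz_n\to0$.

By *data* we mean a choice of $H,C,F_k,S_i,A,f$ as above, of $\mu,\gamma>0$ and of $x_1\in H$, such that $\Omega\ne\emptyset$ and $\gamma\rho<\mu\eta$. Then $\mu A-\gamma f$ is Lipschitzian and strongly monotone, so (4) has a unique solution $x^*$.

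The next lemma is a version of the subsequence technique of Maingé [21]; see also [11, Lemma 2.2]. It uses two consecutive steps in order to cover $M=\infty$.

**Lemma 3** *Assume (C1). Let $x_n,y_n$ satisfy the last line of (3) and*

$$\|y_n-x^*\|^2\le\|x_n-x^*\|^2-E_n+e_n,\qquad E_n\ge0,\quad0\le e_n=o(\alpha_n).\tag{5}$$

*Then both sequences are bounded and $x_{n+1}-y_n\to0$. Suppose also that, along every subsequence on which $E_n+E_{n+1}=O(\alpha_n)$, all weak cluster points of $y_n$ lie in $\Omega$. Then $x_n\to x^*$.*

**Proof:** Fix $\tau\in(\gamma\rho,\mu\eta)$. Put $\sigma=\tau-\gamma\rho$, $h=(\gamma f-\mu A)x^*$ and $s_n=\|x_n-x^*\|^2$. For large $n$ we have $\tau\alpha_n\le1/2$, and $I-\mu\alpha_nA$ has Lipschitz constant at most
$$(1-2\mu\eta\alpha_n+\mu^2L^2\alpha_n^2)^{1/2}\le1-\tau\alpha_n.$$
Hence
$$\|x_{n+1}-x^*-\alpha_nh\|\le(1-\tau\alpha_n)\|y_n-x^*\|+\gamma\rho\alpha_n\|x_n-x^*\|.$$
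The two coefficients have sum at most one. Squaring and using (5) gives

$$s_{n+1}\le(1-\sigma\alpha_n)s_n-\tfrac12E_n+\alpha_n\delta_n,\qquad\delta_n=\frac{e_n}{\alpha_n}+2\langle h,x_{n+1}-x^*\rangle.\tag{6}$$

There is a constant $K$ with $\delta_n\le K+\sigma s_{n+1}/2$. Thus $s_{n+1}\le\max\{s_n,2K/\sigma\}$ for large $n$. So both sequences are bounded, and $x_{n+1}-y_n=O(\alpha_n)$.

Fix $\varepsilon>0$. We claim that for all large $n$,
$$\alpha_n\delta_n\le\varepsilon\alpha_n+\tfrac14(E_n+E_{n+1}).$$
Otherwise, since $\delta_n$ is bounded, some subsequence satisfies $\delta_n>\varepsilon$, $E_n+E_{n+1}=O(\alpha_n)$ and $y_n\rightharpoonup q$. Then $q\in\Omega$ and $\delta_n\to2\langle h,q-x^*\rangle\le0$, a contradiction.

By the claim and (6), $s_n'=s_n-E_n/4$ eventually satisfies $s_{n+1}'\le(1-\sigma\alpha_n)s_n'+\varepsilon\alpha_n$. By (C1), $\limsup s_n'\le\varepsilon/\sigma$. Finally, (5) gives $E_n\le s_n+e_n$, so $3s_n\le4s_n'+e_n$. Since $\varepsilon$ is arbitrary, $s_n\to0$. ∎

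Fix $p\in\Omega$. For $c\in\mathbb R$ define
$$D_c(x,y)=\|x-p\|^2-\|y-p\|^2+c\|x-y\|^2=2\langle x-p,x-y\rangle-(1-c)\|x-y\|^2.$$
The second expression shows that

$$D_c(x,x+t(y-x))=tD_{1-t+tc}(x,y)\qquad(t\in\mathbb R),\tag{7}$$

$$D_c(x,y)\ge0\ \Longrightarrow\ (1-c)\|x-y\|\le2\|x-p\|.\tag{8}$$

Write $(\ell,c)\preceq\nu$ if $\ell a^2+cb^2\le\nu(a+b)^2$ for all real $a,b$. This relation is preserved under limits, and it implies $\ell\le\nu$, $c\le\nu$ and $\ell+c\le0$. With $a=x-y$ and $b=y-z$ we have

$$D_\nu(x,z)=D_\ell(x,y)+D_c(y,z)+\big[\nu\|a+b\|^2-\ell\|a\|^2-c\|b\|^2\big].\tag{9}$$

If $(\ell,c)\preceq\nu$, the bracket is nonnegative, because a nonnegative quadratic form is a sum of squares.

**Lemma 4** *Let $(\ell,c)\preceq\nu$. Let $x_n,y_n,z_n$ be bounded sequences with*
$$\liminf D_\ell(x_n,y_n)\ge0,\qquad\liminf D_c(y_n,z_n)\ge0,\qquad D_\nu(x_n,z_n)\to0.$$
*Then $D_\ell(x_n,y_n)\to0$, $D_c(y_n,z_n)\to0$, and*
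$$\ell(x_n-y_n)\to0,\qquad c(y_n-z_n)\to0,\qquad\nu(x_n-z_n)\to0.$$

**Proof:** Put $a_n=x_n-y_n$ and $b_n=y_n-z_n$. Each of the three terms on the right of (9) has nonnegative lower limit, so each tends to zero.

If $\ell+c=0$, then $\ell(a-b)\le\nu$ whenever $a+b=1$, which forces $\ell=c=0$. The bracket is then $\nu\|a_n+b_n\|^2$, and we are done.

Let $\ell+c<0$ and put $\nu_0=\ell c/(\ell+c)$. Taking $a=c$, $b=\ell$ shows that $\nu\ge\nu_0$. Completing the square as in [12], the bracket equals
$$(\nu-\nu_0)\|a_n+b_n\|^2+\frac{\|\ell a_n-cb_n\|^2}{|\ell+c|}.$$
Hence $(\nu-\nu_0)(a_n+b_n)\to0$ and $\ell a_n-cb_n\to0$. With $\xi_n=(a_n+b_n)/(\ell+c)$, the latter gives $a_n-c\xi_n\to0$ and $b_n-\ell\xi_n\to0$. Therefore
$$\begin{aligned}\ell D_\ell(x_n,y_n)-cD_c(y_n,z_n)&=2\langle y_n-p,\ell a_n-cb_n\rangle+\ell(1+\ell)\|a_n\|^2+c(1-c)\|b_n\|^2\\&=\ell c(\ell+c)\|\xi_n\|^2+o(1).\end{aligned}$$
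The left side tends to zero, so $\ell c\,\xi_n\to0$. It follows that $\ell a_n$, $cb_n$ and $\nu_0(a_n+b_n)$ tend to zero. ∎

Fix $M$ and $(\kappa_i)$. A *row* is a choice $R=(\beta,(t_i),(\theta_i))$ with $\beta<1$, $t_i\in(0,1)$ and $\theta_i\in[0,1)$. Negative $\beta$ is allowed. Put
$$c_i=\frac{\kappa_i-\theta_i}{1-\theta_i}<1,\qquad\Lambda_0=1,\qquad\Lambda_i=t_1\cdots t_i.$$
By (7), for $x\in C$,

$$D_{c_i}(x,S_i'x)=(1-\theta_i)D_{\kappa_i}(x,S_ix)\ge0.\tag{10}$$

For finitely supported real sequences $d=(d_0,d_1,\dots)$ define

$$J_R(d)=\frac{d_0^2}{M}+\beta(d_0-t_1d_1)^2+\sum_{i\ge1}\Lambda_i\big[(1-t_i)d_i^2-c_i(d_i-t_{i+1}d_{i+1})^2\big].\tag{11}$$

We call $R$ *admissible* if $J_R(d)\ge0$ for all such $d$.

**Lemma 5** *If $R$ is admissible, there are real numbers $\ell_1,\ell_2,\dots$ such that, with $\nu_i=1-t_i+t_i\ell_i$,*

$$(-1/M,\ell_1)\preceq\beta,\qquad(\ell_{i+1},c_i)\preceq\nu_i\quad(i\ge1),\tag{12}$$

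$$\beta\ge-1,\qquad(1-\beta)\Lambda_{i-1}\le1-\ell_i\le(1-c_i)/t_i.\tag{13}$$

*Moreover, $D_{\ell_i}(u,U_{n,i}u)\ge0$ for $u\in C$ and $1\le i\le n+1$.*

**Proof:** Let $Q_i(d)$ be the part of the sum in (11) with indices at least $i$, divided by $\Lambda_{i-1}$. It depends only on $d_i,d_{i+1},\dots$, and

$$Q_i(d)=t_i\big[(1-t_i)d_i^2-c_i(d_i-t_{i+1}d_{i+1})^2+Q_{i+1}(d)\big].\tag{14}$$

Put $\ell_i=-\inf\{Q_i(d):t_id_i=1\}$ and $c_0=-\beta$. If $t_id_i=1$ and $d_j=0$ for $j<i$, then $0\le J_R(d)=\Lambda_{i-1}(Q_i(d)-c_{i-1})$. So $\ell_i$ is finite. By homogeneity, the infimum of $Q_i$ subject to $t_id_i=a\ne0$ is $-\ell_ia^2$.

In (14), fix $t_{i+1}d_{i+1}=a\ne0$ and $d_i=a+b\ne0$, and take the infimum over the remaining entries. We obtain
$$-\ell_it_i^2(a+b)^2\le t_i\big[(1-t_i)(a+b)^2-c_ib^2-\ell_{i+1}a^2\big].$$
By continuity this holds for all $a,b$, which is the second relation in (12). The first follows in the same way from $J_R\ge0$, with $d_0=-a$ and $t_1d_1=b$.

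From (12) we get $\beta\ge-1/M$, $\ell_1\le\beta$ and
$$t_i(1-\ell_i)=1-\nu_i\le\min\{1-\ell_{i+1},\,1-c_i\}.$$
These give (13).

Finally, put $v_i=U_{n,i}u$ and $w_i=S_i'v_{i+1}$. By (7), (9) and (10),
$$D_{\ell_i}(u,v_i)=t_iD_{\nu_i}(u,w_i)\ge t_iD_{\ell_{i+1}}(u,v_{i+1}).$$
Since $v_{n+1}=u$, backward induction proves the last assertion. ∎

## 3 Main results and their proofs

We allow step $n$ of (3) to use its own row $R_n=(\beta_n,(t_{n,i}),(\theta_{n,i}))$, subject to

(C3) $\limsup_n\beta_n<1$ and, for each $i$,
$$0<\liminf_nt_{n,i}\le\limsup_nt_{n,i}<1,\qquad\limsup_n\theta_{n,i}<1.$$

No uniformity in $i$ is required. Condition (C3) is automatic if $R_n$ does not depend on $n$.

**Theorem 6** *Fix $M\in\mathbb N\cup\{\infty\}$ and constants $\kappa_i\in[0,1)$, and assume (C1).*

*(a) If every $R_n$ is admissible and (C2), (C3) hold, then for all data the sequence (3) converges strongly to the solution $x^*$ of (4).*

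*(b) If $R_n\equiv R$ is not admissible, there are data on $H=C=\mathbb R^2$ with linear $S_i$ for which, with $r_{k,n}\equiv1$, we have $\|x_n\|\to\infty$ for every $x_1\ne0$.*

*(c) Suppose that the weights and relaxations do not depend on $n$, and that the form (11) is negative at some $d$ with $d_0=d_1=0$. Then there are data on $\mathbb R^2$, with symmetric linear $S_i$ and $F_k=0$, such that $\liminf_n\operatorname{dist}(x_n,\Omega)\ge1$ for all choices of $x_1$, $\beta_n$ and $r_{k,n}$.*

*In particular, a step-independent row gives $x_n\to x^*$ for all data and all parameters satisfying (C1), (C2) if and only if it is admissible.*

**Proof:** Steps 1–3 prove (a), with $p=x^*$. Write
$$v_{n,i}=U_{n,i}u_n,\qquad w_{n,i}=\theta_{n,i}v_{n,i+1}+(1-\theta_{n,i})S_iv_{n,i+1},$$
so that

$$v_{n,i}-u_n=t_{n,i}(w_{n,i}-u_n).\tag{15}$$

Put $u_n^0=x_n$, $u_n^k=T^{F_k}_{r_{k,n}}u_n^{k-1}$ and $P_n=\sum_{k\le M_n}\|u_n^k-u_n^{k-1}\|^2$. Let $c_{n,i}$ and $\ell_{n,i}$ be the numbers attached to $R_n$ in Section 2.

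**Step 1.** *Descent and boundedness.*

Firm nonexpansiveness and the Cauchy–Schwarz inequality give

$$D_0(x_n,u_n)\ge P_n\ge\frac1M\|x_n-u_n\|^2.\tag{16}$$

Thus $D_{-1/M}(x_n,u_n)\ge0$. By (7), (9) and Lemma 5,
$$E_n:=D_0(x_n,y_n)=(1-\beta_n)D_{\beta_n}(x_n,v_{n,1})\ge0.$$
So (5) holds with $e_n=0$. By Lemma 3 and (16), the sequences $x_n,y_n,u_n$ are bounded and $x_{n+1}-y_n\to0$. For each fixed $i$, the sequences $v_{n,i}$ and $w_{n,i}$ are bounded by Lemma 5, (8), (15) and (C3).

**Step 2.** *Along any subsequence on which $E_n\to0$,*

$$P_n\to0,\qquad y_n-u_n\to0,\qquad v_{n,i}-u_n\to0\quad\text{for every }i.\tag{17}$$

It suffices to show that every such subsequence has a further one satisfying (17). By (C3), (13) and a diagonal argument, we may assume that $\beta_n,t_{n,i},c_{n,i},\ell_{n,i}$ converge for every $i$. Call the limits $\beta,t_i,c_i,\ell_i$, and put $\nu_i=1-t_i+t_i\ell_i$. Then $\beta<1$, $t_i\in(0,1)$, and (12) holds for the limits. By boundedness, Lemma 5 and (10),
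$$\liminf D_{\ell_i}(u_n,v_{n,i})\ge0,\qquad\liminf D_{c_i}(v_{n,i+1},w_{n,i})\ge0,\qquad D_\beta(x_n,v_{n,1})\to0.$$

Apply Lemma 4 to $(x_n,u_n,v_{n,1})$. It gives $D_{-1/M}(x_n,u_n)\to0$ and $(x_n-u_n)/M\to0$. Hence $D_0(x_n,u_n)\to0$, and $P_n\to0$ by (16). It also gives $\beta(x_n-v_{n,1})\to0$, and the case $i=1$ of

$$D_{\ell_i}(u_n,v_{n,i})\to0,\qquad\ell_i(u_n-v_{n,i})\to0.\tag{18}$$

Suppose that (18) holds for some $i$. Then $D_{\nu_i}(u_n,w_{n,i})\to0$ by (7) and (15). Lemma 4, applied to $(u_n,v_{n,i+1},w_{n,i})$, yields (18) for $i+1$, and also $\nu_i(u_n-w_{n,i})\to0$.

By induction and (15), both $\ell_i(u_n-v_{n,i})$ and $\nu_i(u_n-v_{n,i})$ tend to zero for every $i$. Since $\nu_i-t_i\ell_i=1-t_i>0$, it follows that $u_n-v_{n,i}\to0$. Finally,
$$y_n-u_n=\beta_n(x_n-v_{n,1})+(v_{n,1}-u_n)\to0.$$

**Step 3.** *$x_n\to x^*$.*

Take a subsequence with $E_n+E_{n+1}\to0$ and $y_n\rightharpoonup q$. By (15) and (17), $v_{n,i+1}\rightharpoonup q$ and
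$$(1-\theta_{n,i})(v_{n,i+1}-S_iv_{n,i+1})=v_{n,i+1}-w_{n,i}\to0.$$
By (C3) and Lemma 2(i), $q\in F(S_i)$ for all $i$.

We also have $x_{n+1}\rightharpoonup q$. Step 2, applied to the shifted subsequence, gives $P_{n+1}\to0$, so $u_{n+1}^k\rightharpoonup q$ for each fixed $k$. By (C2) and Lemma 2(iii), $q\in EP(F_k)$. Thus $q\in\Omega$, and Lemma 3 proves (a).

**Step 4.** *Proof of (b).*

Choose $d$ with $J_R(d)<0$, and $N\ge1$ with $d_i=0$ for $i>N$. If $M<\infty$, put $m=M$. Otherwise choose an integer $m$ so large that the value of (11) stays negative when $1/M$ is replaced by $1/m$. In both cases call this negative value $J$.

Identify $\mathbb R^2$ with $\mathbb C$, write $\iota=\sqrt{-1}$, and take $p=0$. For small $\varepsilon>0$ put
$$\varphi_i=\varepsilon(1-c_i)(d_i-t_{i+1}d_{i+1}),\qquad S_ix=\Big(1+\frac{e^{\iota\varphi_i}-1}{1-\kappa_i}\Big)x.$$
Since $2\operatorname{Re}(e^{\iota\varphi}-1)=-|e^{\iota\varphi}-1|^2$, the mapping $S_i$ satisfies the $\kappa_i$-strict pseudo-contraction inequality with equality. So equality holds in (10). Also $S_i=I$ for $i>N$, and $S_i'$ is multiplication by $1+\iota\varepsilon(d_i-t_{i+1}d_{i+1})+O(\varepsilon^2)$.

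For $k\le m$ let $F_k(x,y)=\langle\iota\varepsilon d_0x/m,\,y-x\rangle$, and let any other $F_k$ be zero. These bifunctions satisfy (A1)–(A4), and $0\in\Omega$. For $k\le m$ we have $T_1^{F_k}x=x/(1+\iota\varepsilon d_0/m)$.

For $n\ge\max\{N,m\}$, the map $x_n\mapsto y_n$ is multiplication by a number $\zeta$ independent of $n$. Evaluate it at $x=(1+\iota\varepsilon d_0/m)^m$, and drop the index $n$. Then $u=1$ and $D_0(x,u)=\varepsilon^2d_0^2/m+O(\varepsilon^4)$. Backward induction from $v_{N+1}=1$ gives
$$w_i=1+\iota\varepsilon d_i+O(\varepsilon^2),\qquad v_i=1+\iota\varepsilon t_id_i+O(\varepsilon^2).$$
By (7) and equality in (10),
$$D_0(u,v_i)=t_i\big[(1-t_i)|w_i-u|^2-c_i|w_i-v_{i+1}|^2+D_0(u,v_{i+1})\big].$$
Comparison with (14) yields

$$D_0(u,v_i)=\varepsilon^2Q_i(d)+O(\varepsilon^3).\tag{19}$$

Consequently,
$$|x|^2-|y|^2=(1-\beta)\big[D_0(x,u)+D_0(u,v_1)+\beta|x-v_1|^2\big]=(1-\beta)\varepsilon^2J+O(\varepsilon^3).$$
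So $|\zeta|>1$ for small $\varepsilon$. The finitely many earlier multipliers tend to $1$ as $\varepsilon\to0$, so we may assume they are nonzero. Take $A=I$, $f=0$ and $\mu=\gamma=1$. Then $x_{n+1}=(1-\alpha_n)\zeta x_n$ for large $n$, and $|x_n|\to\infty$ whenever $x_1\ne0$.

**Step 5.** *Proof of (c).*

For the given $d$, construct $v_i,w_i$ $(i\ge2)$ as in Step 4, but set $w_1=1$. By (14) and (19), for small $\varepsilon$,
$$D_{c_1}(v_2,w_1)=-\varepsilon^2Q_1(d)/t_1+O(\varepsilon^3)>0.$$
In particular $v_2\ne1$. For every $i\ge1$ we now have $D_{c_i}(v_{i+1},w_i)\ge0$. That is, $b_i=v_{i+1}-w_i$ satisfies $2\langle b_i,v_{i+1}\rangle\ge(1-c_i)|b_i|^2$.

Define new mappings by $S_i=I$ if $b_i=0$, and otherwise by
$$S_ix=x-\frac{\langle b_i,x\rangle}{(1-\theta_i)\langle b_i,v_{i+1}\rangle}\,b_i.$$
The operator $I-S_i$ is symmetric with spectrum in $[0,2/(1-\kappa_i)]$, so $S_i$ is a $\kappa_i$-strict pseudo-contraction. Moreover $S_i'v_{i+1}=w_i$. Hence, for $n\ge N$, $W_n$ is a fixed real-linear map $W$ with $W1=1$.

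Take $F_k=0$ for all $k$. Then $\Omega$ is a subspace, and $1\notin\Omega$ because $v_2\ne1$. All $S_i$, and hence $W$, fix $\Omega$ pointwise and leave $\Omega^\perp$ invariant. So $1$ is an eigenvalue of $W|_{\Omega^\perp}$, and there is a unit vector $z\in\Omega^\perp$ with $W^{\mathsf T}z=z$.

With $A=I$, $f\equiv z$ and $\mu=\gamma=1$, we get
$$\langle z,x_{n+1}\rangle=\alpha_n+(1-\alpha_n)\langle z,x_n\rangle\qquad(n\ge N).$$
Therefore $\operatorname{dist}(x_n,\Omega)\ge\langle z,x_n\rangle\to1$. ∎

In the next two corollaries the weights and relaxations do not depend on $n$, conditions (C1) and (C2) hold, and $0\le\beta_n\le\bar\beta<1$.

**Corollary 7** *Put $K_0=1$ and $K_i=(1+c_i^+)/(1-c_i^+)$, where $c_i^+=\max\{c_i,0\}$. If*
$$t_iK_{i-1}K_i\le1\qquad(i\ge1),$$
*then $x_n\to x^*$ for all data and every $M\le\infty$.*

**Proof:** Multiplying $(a-b)^2\le(1+1/K_i)a^2+(1+K_i)b^2$ by $c_i^+=(K_i-1)/(K_i+1)$ gives
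$$c_i(a-b)^2\le(1-1/K_i)a^2+(K_i-1)b^2.$$
Hence, for $\beta\ge0$,
$$J_R(d)\ge\sum_{i\ge1}\Lambda_i\,(1/K_i-t_iK_{i-1})\,d_i^2\ge0.$$
Theorem 6(a) applies. ∎

If $\theta_i\ge\kappa_i$ for all $i$, then every $K_i$ equals $1$, so Corollary 7 contains Theorem 1. It also supplies weights that work with $\theta_i\equiv0$ for any sequence $(\kappa_i)$, even if $\kappa_i\to1$.

**Corollary 8** *Let $\kappa_i=\kappa$, $\theta_i=\theta$ and $t_i=t$ for all $i$. Then $x_n\to x^*$ for all data if and only if*

$$1-\theta\le(1-\kappa)\,\frac{1+\sqrt t}{2\sqrt t}.\tag{20}$$

*If (20) fails, the conclusion of Theorem 6(c) holds.*

**Proof:** Put $c=(\kappa-\theta)/(1-\theta)$. Condition (20) says that $c\le(1-\sqrt t)/(1+\sqrt t)$, or equivalently $tK_1^2\le1$. In that case Corollary 7 applies. Otherwise, take $d_i=(-1)^it^{-i/2}$ for $2\le i\le N$ and $d_i=0$ elsewhere. Then
$$J_R(d)=N\big[1-t-c(1+\sqrt t)^2\big]+O(1),$$
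which is negative for large $N$. ∎

Theorem 1 requires $1-\theta\le1-\kappa$. The exact bound is larger by the factor $(1+t^{-1/2})/2$.

**Remark 9** The scale of [11] can be included. Let $M<\infty$, and suppose that the rows remain admissible with $M+1$ in place of $M$, as they do in Corollary 7. Then (C2) in Theorem 6(a) may be replaced by $r_{k,n}>0$ and $\alpha_n=o(r_{k,n}^2)$ for each $k$. Indeed, (9), Lemma 5 and (16) give
$$E_n\ge(1-\beta_n)D_{-1/(M+1)}(x_n,u_n)\ge(1-\beta_n)\frac{P_n}{M+1}.$$
Along a subsequence with $E_n=O(\alpha_n)$, we therefore have $\|u_n^k-u_n^{k-1}\|=o(r_{k,n})$ and $u_n^k-y_n\to0$. In Step 3, apply Lemma 2(iii) at step $n$ instead of step $n+1$.

We turn to unknown constants. No fixed weights and relaxations work for all families: if $\kappa_1$ and $\kappa_2$ are close enough to $1$, Theorem 6(c) applies with $d$ supported at the index $2$. We therefore choose $\lambda_n\in(0,1]$ and, while evaluating (2), set

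$$g_{n,i}=v_{n,i+1}-S_iv_{n,i+1},\qquad1-\theta_{n,i}=\frac{\lambda_n}{\max\{1,\|g_{n,i}\|\}}\quad(i=n,\dots,1).\tag{21}$$

Each $S_i$ with $i\le n$ is still evaluated once at step $n$.

**Theorem 10** *Let $M\le\infty$. Assume (C1), (C2) and $0\le\beta_n\le\bar\beta<1$. Use fixed weights $t_i\in(0,1)$ with $\sum_i\Lambda_i<\infty$, and the rule (21).*

*(a) If $\alpha_n=o(\lambda_n)$ and $\lambda_n^2=O(\alpha_n)$, for example if $\lambda_n=\sqrt{\alpha_n}$, then $x_n\to x^*$ for all data, whatever the constants $\kappa_i\in[0,1)$ are.*

*(b) If $\lambda_n=O(\alpha_n)$, or if $\lambda_n^2/\alpha_n\to\infty$, there are constants $\kappa_i$ and data for which $x_n\not\to x^*$.*

*In particular, let $\alpha_n=(n+1)^{-a}$ with $0<a\le1$, and $\lambda_n=(n+1)^{-s}$ with $s\ge0$. Then $x_n\to x^*$ for all constants and data if and only if $a/2\le s<a$.*

**Proof:** We keep the notation of Theorem 6, with $p=x^*$. Unfolding (2) gives

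$$u_n-v_{n,i}=\sum_{j=i}^n\frac{\Lambda_j}{\Lambda_{i-1}}(1-\theta_{n,j})g_{n,j}.\tag{22}$$

**Step 1.** *Proof of (a).*

Here $\lambda_n\to0$. By (21), (22) and summability, $u_n-v_{n,i}\to0$ for each $i$. By (7),
$$D_0(u_n,v_{n,1})\ge\sum_{i\le n}\Lambda_iD_0(v_{n,i+1},w_{n,i}),\qquad D_0(v_{n,i+1},w_{n,i})\ge(1-\theta_{n,i})(\theta_{n,i}-\kappa_i)\|g_{n,i}\|^2.$$
The last expression is always at least $-\lambda_n^2$. For $i$ in the set $I_n=\{i\le n:2\lambda_n\le1-\kappa_i\}$, it is at least $\lambda_nG_{n,i}$, where
$$G_{n,i}=\tfrac12(1-\kappa_i)\min\{\|g_{n,i}\|,\|g_{n,i}\|^2\}.$$
Using (7) and (16), we obtain (5) with
$$E_n=(1-\beta_n)\Big[P_n+\beta_n\|x_n-v_{n,1}\|^2+\lambda_n\sum_{i\in I_n}\Lambda_iG_{n,i}\Big],\qquad e_n=\lambda_n^2\sum_{i\notin I_n}\Lambda_i.$$
Every fixed $i$ eventually belongs to $I_n$. Hence $e_n=o(\lambda_n^2)=o(\alpha_n)$, as required.

Take a subsequence with $E_n+E_{n+1}=O(\alpha_n)$ and $y_n\rightharpoonup q$. Then $\beta_n(x_n-v_{n,1})\to0$, so $y_n-u_n\to0$ and $v_{n,i+1}\rightharpoonup q$. Also $G_{n,i}=O(\alpha_n/\lambda_n)\to0$ for each $i$, so $q\in F(S_i)$ by Lemma 2(i). Since $x_{n+1}\rightharpoonup q$ and $P_{n+1}\to0$, Lemma 2(iii) gives $q\in EP(F_k)$ for every $k$. Lemma 3 proves (a).

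In the next two steps, $C=H$, $F_k=0$, $A=I$, $\mu=\gamma=1$ and $\bar\lambda_n=(1-\beta_n)\lambda_n$.

**Step 2.** *Failure if $\lambda_n\le K\alpha_n$.*

Take $H=\mathbb R$, $S_1=0$, $S_i=I$ for $i\ge2$, $f\equiv1$ and $x_1=1$. Then $x^*=0$, $x_n\in(0,1]$, and
$$x_{n+1}=\alpha_n+(1-\alpha_n)(1-t_1\bar\lambda_n)x_n\ge x_n+\alpha_n\big(1-(1+K)x_n\big).$$
If $x_n\to0$, this positive sequence would eventually increase, which is impossible.

**Step 3.** *Failure if $\lambda_n^2/\alpha_n\to\infty$.*

Regard $\ell^2(\mathbb N;\mathbb C)$ as a real Hilbert space. Take $f=0$ and $x_1=(2^{-i})_i$. Let $S_i$ multiply the $i$-th coordinate by $1-\omega_i$ and fix the others, where $\omega_i=\delta_i+\iota$ and $\delta_i\in(0,1)$ is to be chosen. Then $S_i$ is a strict pseudo-contraction with $1-\kappa_i=2\delta_i/(1+\delta_i^2)$, and $\Omega=\{0\}$.

By (21) and (22), the $i$-th coordinate $z_n$ of $x_n$ evolves independently of the others. It satisfies $z_{n+1}=(1-\alpha_n)z_n$ for $n<i$, and
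$$z_{n+1}=(1-\alpha_n)\Big(1-\frac{\Lambda_i\bar\lambda_n\omega_i}{\max\{1,|\omega_iz_n|\}}\Big)z_n\qquad(n\ge i).$$
Consider this recursion first with $\delta_i=0$. Then $z_n\ne0$ for all $n$. If $|z_n|\le1$ for all $n\ge i$, then for large $n$
$$|z_{n+1}|^2=(1-\alpha_n)^2(1+\Lambda_i^2\bar\lambda_n^2)|z_n|^2\ge(1+\alpha_n)|z_n|^2,$$
which is incompatible with $\sum\alpha_n=\infty$. So $|z_{n_i}|>1$ for some $n_i\ge i$. By continuity, this remains true for some $\delta_i\in(0,1)$, which we fix. Then $\|x_{n_i}\|>1$ for every $i$, while $x^*=0$. ∎

## 4 Numerical result

The following example shows that the threshold in Corollary 8 depends on the family being infinite. The table is obtained from a closed formula.

**Example** Let $\kappa_i=1/3$, $\theta_i=0$, $t_i=t$ and $\beta_n=0$, and assume (C1), (C2). The mappings may double distances, as $S_i=-2I$ does, and Theorem 1 does not apply. Algorithm (3) converges to $x^*$ for all data exactly when $t\le1/4$. If $N\ge2$ and

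$$\cos\frac\pi N>\frac{1-2t}{\sqrt t},\tag{23}$$

then it fails for a symmetric linear family on $\mathbb R^2$ with $S_i=I$ for $i>N$. On the other hand, each fixed finite section of the form (11) is still nonnegative for some $t>1/4$.

**Proof:** The first assertion is (20). In the variables $\xi_i=t^{i/2}d_i$,
$$J_R(d)=\frac{d_0^2}M+\sum_{i\ge1}\Big[(1-t)\xi_i^2-\frac13(\xi_i-\sqrt t\,\xi_{i+1})^2\Big].$$
On sequences supported in $\{2,\dots,N\}$, this is the form of a tridiagonal Toeplitz matrix of order $N-1$, with diagonal $\frac23(1-2t)$ and off-diagonal $\frac13\sqrt t$. Its least eigenvalue is
$$\tfrac23\big(1-2t-\sqrt t\cos(\pi/N)\big).$$
This is negative exactly when (23) holds, and then Step 5 in the proof of Theorem 6 provides the family.

On sequences supported in $\{0,\dots,N\}$, the form dominates the corresponding Toeplitz form of order $N$ in $\xi_1,\dots,\xi_N$. At $t=1/4$, the least eigenvalue of the latter is $\frac13\big(1-\cos\frac{\pi}{N+1}\big)>0$. It remains positive for slightly larger $t$. ∎

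TABLE 1. Number of mappings that suffices for failure when $\kappa=1/3$ and $\theta=0$

| $t$ | $(1-2t)/\sqrt t$ | least $N$ satisfying (23) |
|---|---|---|
| 0.36 | 0.4667 | 3 |
| 0.30 | 0.7303 | 5 |
| 0.26 | 0.9414 | 10 |
| 0.251 | 0.9940 | 29 |
| 0.25 | 1 | none |

## References

[1] P. L. Combettes, S. A. Hirstoaga, Equilibrium programming in Hilbert spaces, *J. Nonlinear Convex Anal.*, 6, 2005, pp. 117–136.

[2] F. E. Browder, W. V. Petryshyn, Construction of fixed points of nonlinear mappings in Hilbert space, *J. Math. Anal. Appl.*, 20, 1967, pp. 197–228.

[3] K. Shimoji, W. Takahashi, Strong convergence to common fixed points of infinite nonexpansive mappings and applications, *Taiwanese J. Math.*, 5, 2001, pp. 387–404.

[4] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, *Stud. Comput. Math.*, 8, 2001, pp. 473–504.

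[5] G. Marino, H. K. Xu, A general iterative method for nonexpansive mappings in Hilbert spaces, *J. Math. Anal. Appl.*, 318, 2006, pp. 43–52.

[6] M. Tian, A general iterative algorithm for nonexpansive mappings in Hilbert spaces, *Nonlinear Anal.*, 73, 2010, pp. 689–694.

[7] H. He, S. Liu, Y. J. Cho, An explicit method for systems of equilibrium problems and fixed points of infinite family of nonexpansive mappings, *J. Comput. Appl. Math.*, 235, 2011, pp. 4128–4139.

[8] S. Wang, A general iterative method for an infinite family of strictly pseudo-contractive mappings in Hilbert spaces, *Appl. Math. Lett.*, 24, 2011, pp. 901–907.

[9] P. Duan, J. Zhao, *A general iterative algorithm for system of equilibrium problems and infinitely many strict pseudo-contractions*, Theorem 16.

[10] E. Sulaver, Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems, arXiv:2612.42517.

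[11] E. Sulaver, Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations, arXiv:2612.09454.

[12] S. Bartz, M. N. Dao, H. M. Phan, Conical averagedness and convergence analysis of fixed point algorithms, arXiv:1910.14185.

[13] P. Giselsson, W. M. Moursi, On compositions of special cases of Lipschitz continuous operators, arXiv:1912.13165.

[14] A. Cegielski, Strict pseudocontractions and demicontractions, their properties and applications, arXiv:2307.07337.

[15] X. Huang, E. K. Ryu, W. Yin, Tight coefficients of averaged operators via scaled relative graph, arXiv:1912.01593.

[16] G. Dahlquist, R. Jeltsch, *Generalized disks of contractivity for explicit and implicit Runge–Kutta methods*, Report TRITA-NA-79-06, Royal Institute of Technology, Stockholm, 1979.

[17] H. S. Wall, *Analytic Theory of Continued Fractions*, Van Nostrand, 1948.

[18] R. E. Bruck, A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space, *J. Math. Anal. Appl.*, 48, 1974, pp. 114–126.

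[19] Ya. I. Alber, A. N. Iusem, M. V. Solodov, On the projected subgradient method for nonsmooth convex optimization in a Hilbert space, *Math. Program.*, 81, 1998, pp. 23–35.

[20] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[21] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.*, 16, 2008, pp. 899–912.
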